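# When Does a Human Have a Finite Approximate Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI platform that advises a human can plan with an approximate human model (AHM), a recursion that predicts the human's next action to within $\varepsilon$ after every history. We ask when an AHM can have finitely many states, however long the interaction lasts. Finite AHMs of every accuracy exist if and only if past actions carry no predictive information and a family of matrix products has a uniform spectral gap. This condition is decidable. When it holds, the least size of an AHM equals a covering number up to a polylogarithmic factor. If the recursion may also read the human's actions, the existence question becomes undecidable. Our results also give an exact and decidable characterization of the probabilistic automata that deterministic finite automata can approximate to every precision.

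**Index Terms:** Cyber-physical-human systems, human model, finite abstraction, probabilistic automata, decidability.

## I. Introduction

In a cyber-physical-human system, an AI platform may advise the same driver or machine operator indefinitely. The human's response can depend on hidden factors, such as motivation or trust, that were shaped by earlier advice. Models with an adherence probability [2] leave this dependence out. Dave, Bang and Malikopoulos [1] capture it with an *approximate human model* (AHM), and they bound the loss from planning with one. Their AHM may have an arbitrary Borel state space, whereas any implementation has finitely many states. Rounding the state does not obviously help: if the human remembers some events forever, rounding errors can accumulate.

Known finite models mostly rely on forgetting. This is the case for symbolic models of incrementally stable switched systems [3], for abstractions under ergodicity or a Doeblin condition [4], [5], and for finite filters of positive hidden Markov models [6].

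The closest work concerns probabilistic automata, whose approximation by deterministic automata goes back to Paz [7]. Chadha, Sistla and Viswanathan [8] prove approximability for hierarchical, polynomially ambiguous and eventually weakly ergodic automata. They also show that it is undecidable for a prescribed pair of thresholds. Slow transfers of probability, called leaks, are the obstruction studied in [9] for the value 1 problem. To our knowledge, no necessary and sufficient condition for approximability at every precision was known, and neither was a decision procedure.

This letter makes three contributions:

1. A spectral gap characterizes finite approximability. Whenever it holds, the size of the smallest model matches a covering lower bound up to a polylogarithmic factor (Theorem 1).
2. The gap is decidable, and without it the size is at least nearly linear in the horizon, for infinitely many horizons (Theorem 2). This determines which humans have finite AHMs of every accuracy (Theorem 3).
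3. The same question is undecidable for models that read the human's actions (Theorem 4).

Section II states the problem and Section III solves it. Section IV works through a machine operator example, and Section V concludes.

## II. Problem Formulation

We use the setting of [1]. The action set $\mathcal U$, the output set $\mathcal Y$ and the human's internal state space $\mathcal S$ are finite. At time $t$ the platform recommends $U_t^{\rm ai}$, and the human implements $U^{\rm h}_t=g^{\rm h}(S_t,U^{\rm ai}_t)$. The physical system then produces $Y_{t+1}$.

We call $a=(U_t^{\rm ai},Y_{t+1})$ a *letter*. The internal state starts with distribution $b_0$ and moves according to a stochastic matrix $P_a$, using fresh independent randomness. Vectors are rows, and $P_w$ denotes the product along a word $w$.

**Assumption 1.** Every output has positive probability in every state of the physical system.

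Under this assumption every word can occur, so the answer depends on the human alone. Our constructions remain valid without it.

Let $G_{u,v}$ be the diagonal matrix that selects the states $s$ with $g^{\rm h}(s,u)=v$. For a history $h_t=(y_{0:t},u^{\rm h}_{0:t-1},u^{\rm ai}_{0:t-1})$ with word $a_0\cdots a_{t-1}$, put
$$\beta(h_t)=b_0\prod_{k=0}^{t-1}G_{u_k^{\rm ai},u_k^{\rm h}}P_{a_k}.$$
The history is *feasible* if $\beta(h_t)\ne0$. The factors contributed by the system and by the recommendation strategy cancel in Bayes' rule. Hence the response to a recommendation $u$ has distribution
$$\mu(v\mid h_t,u)=\frac{\beta(h_t)G_{u,v}\mathbf 1}{\beta(h_t)\mathbf 1}.$$

**Definition 1** ([1, Definition 1]). A *model* consists of a set $\hat{\mathcal S}$, an initial state, an update $\hat S_{t+1}=\hat\psi(\hat S_t,U^{\rm ai}_t,Y_{t+1})$ and a predictor $\hat\mu:\hat{\mathcal S}\times\mathcal U\to\Delta(\mathcal U)$. It is an *AHM of accuracy $\varepsilon$ and horizon $T\le\infty$* if
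$$\delta^{\rm TV}\big(\mu(\cdot\mid h_t,u),\hat\mu(\cdot\mid\hat s_t,u)\big)\le\varepsilon$$
for all $u$ and all feasible $h_t$ with $t\le T$. Here $\delta^{\rm TV}$ is the total variation distance.

In [1] the initial state may depend on $Y_0$. This gains nothing, because $\mu$ does not depend on $y_0$. Let $N_T(\varepsilon)$ be the least number of states of such an AHM, with $N_T(\varepsilon)=\infty$ if no finite one exists.

**Problem 1.** For which humans is $N_\infty(\varepsilon)$ finite for every $\varepsilon>0$? Can this be decided, and how large is $N_\infty(\varepsilon)$?

Throughout, constants may depend on the human. Algorithmic statements assume rational data.

## III. Approximation Framework

Subsection III-A reduces the problem to a linear one and identifies the obstruction. Subsection III-B builds a finite automaton that cuts every word into well-behaved loops. Subsection III-C uses these loops to cancel rounding errors, and Subsection III-D uses them to obtain a decision procedure. Subsection III-E treats models that read the human's actions.

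### A. The spectral gap

A model sees only the word of a history. Its natural target is therefore
$$\bar\mu(v\mid w,u)=b_0P_wG_{u,v}\mathbf 1 .$$
Let $\bar N_T(\varepsilon)$ be the least size of a model that is within $\varepsilon$ of $\bar\mu$ on all words of length at most $T$. Define
$$\varepsilon_\circ=\sup\delta^{\rm TV}\big(\mu(\cdot\mid h_t,u),\bar\mu(\cdot\mid w,u)\big),$$
where the supremum is over all $u$ and all feasible histories, and $w$ is the word of $h_t$. Thus $\varepsilon_\circ=0$ means that past actions add no predictive information to the word.

**Remark 1.** The recursion in [1, Lemma 3] computes $b_0P_w$. It omits the factors $G_{u,v}$, so in general it is not the posterior. For example, one action identifies a human who is either always obedient or always defiant. The number $\varepsilon_\circ$ measures the effect of this omission on predictions.

**Lemma 1.** *We have $\bar N_T(\varepsilon)\le N_T(\varepsilon)$ and $N_T(\varepsilon_\circ+\varepsilon)\le\bar N_T(\varepsilon)$. No AHM of infinite horizon, finite or not, has accuracy below $\varepsilon_\circ/2$. It is decidable whether $\varepsilon_\circ=0$.*

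*Proof.* Since $\sum_vG_{u,v}=I$, summing $\beta(h_t)$ over the past actions gives $b_0P_w$. So $\bar\mu(\cdot\mid w,u)$ is an average of true predictions at histories that share one model state. By convexity, an AHM of accuracy $\varepsilon$ is within $\varepsilon$ of $\bar\mu$. The next two claims follow from the triangle inequality.

Finally, $\varepsilon_\circ=0$ if and only if
$$(\beta G_{u,v}\mathbf 1)(b_0P_w\mathbf 1)=(\beta\mathbf 1)(b_0P_wG_{u,v}\mathbf 1)$$
for all $u,v$ and all histories, feasible or not. This condition is linear in $\beta\otimes b_0P_w$. These tensors span the smallest subspace that contains $b_0\otimes b_0$ and is invariant under all $G_{u,v}P_{(u,y)}\otimes P_{(u,y)}$. That subspace is computable. ∎

We now discard the directions that are unreachable or unobservable. Let $\mathcal W=\operatorname{span}\{b_0P_w\}$. Let $\mathcal V$ be the quotient of $\mathcal W$ by the vectors $b$ with $bP_wG_{u,v}\mathbf 1=0$ for all $w,u,v$. Write $d=\dim\mathcal V\le|\mathcal S|$. Let $z_w\in\mathcal V$ be the class of $b_0P_w$, and let $M_w$ be the map induced by $P_w$.

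We use two norms on $\mathcal V$. The first, $\|\cdot\|$, is the quotient of the $\ell^1$ norm. Its unit ball is a polytope, and $\|z_w\|\le1$ and $\|M_w\|\le1$. The second is
$$|z|_{\rm o}=\sup_{w,u}\tfrac12\sum_v|bP_wG_{u,v}\mathbf 1|\ \le\ \tfrac12\|z\|,$$
where $b$ represents $z$.

Let $K(\varepsilon)$ be the least number of sets of $|\cdot|_{\rm o}$-diameter at most $2\varepsilon$ that cover $\{z_w\}$. The words leading to one state of an $\varepsilon$-accurate model give such a set. Also, the points $z_w$ lie in a bounded part of an affine hyperplane. Hence
$$K(\varepsilon)\le\bar N_\infty(\varepsilon),\qquad K(\varepsilon)=O(\varepsilon^{-(d-1)}).\tag{1}$$

**Definition 2.** The human has a *spectral gap* if, for some $\eta>0$, no $M_w$ has an eigenvalue $\lambda$ with $1-\eta<|\lambda|<1$.

Eigenvalues of modulus one are allowed. Such a human may remember an event forever, but no repeated routine makes a memory fade arbitrarily slowly.

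**Lemma 2.** *There is $\varepsilon_1>0$ with the following property. If $M_w$ has an eigenvalue $\lambda$ of modulus $1-\eta\in(0,1)$, then $\bar N_T(\varepsilon_1)>1/(2\eta)$ for all $T\ge2d+3|w|/\eta$.*

*Proof.* Monotone chains of subspaces of $\mathcal V$ have bounded length. By the usual argument, the $z_x$ with $|x|<d$ span $\mathcal V$, and restricting the supremum in $|\cdot|_{\rm o}$ to words shorter than $d$ still gives a norm $|\cdot|'$.

Take a complex functional $\varphi$ with $\varphi(zM_w)=\lambda\varphi(z)$. Scale it so that $\max_{|x|<d}|\varphi(z_x)|=1$, and let $x$ attain the maximum. This scaling gives $|\varphi(z)|\le C|z|'$, with $C$ independent of $w$. Put $\varepsilon_1=1/(6C)$.

Suppose that a model of accuracy $\varepsilon_1$ has at most $1/(2\eta)$ states. Its states after $x,xw,xw^2,\dots$ are eventually periodic, with preperiod and period at most $1/(2\eta)$. So it has the same state after $xw^i$ and $xw^l$, for some $i\le1/(2\eta)$ and $l\in[2/\eta,3/\eta]$. Then $|z_{xw^i}-z_{xw^l}|'\le2\varepsilon_1$, and so $|\lambda^i-\lambda^l|\le1/3$. But $|\lambda|^i-|\lambda|^l\ge\frac12-e^{-2}>\frac13$. ∎

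### B. A finite scheduler

Let $\mathcal C$ be the set of linear maps of $\mathcal V$ with $\|M\|\le1$. It is a polytope and is closed under multiplication. Our use of its faces is in the spirit of Lagarias and Wang's treatment of polytope norms [10].

The powers of $M\in\mathcal C$ are bounded, so its eigenvalues of modulus one are semisimple. Let $r(M)$ be their number with multiplicity, and let $M^\omega$ be their spectral projection.

The projection $M^\omega$ is a limit of powers of $M$, so $M$ is an isometry on its range $\mathcal R_M$. Thus $M$ permutes the vertices of the unit ball of $\mathcal R_M$. It follows that, for some $\tau\ge1$, the powers $M^{\tau j}$ converge geometrically to $M^\omega$.

Write $D\preceq M$ if $D$ lies in the smallest face of $\mathcal C$ containing $M$. Equivalently,
$$M=\lambda D+(1-\lambda)D'\quad\text{for some }\lambda\in(0,1),\ D'\in\mathcal C.$$
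Expanding a product of two such identities shows that $\preceq$ is compatible with multiplication. Write $D\sim M$ if the two smallest faces coincide. The classes $[M]$ form a finite monoid, whose size we denote by $m$.

**Lemma 3.** *(a) If $D\preceq M$, then $r(D)\ge r(M)$. (b) If $M^j\sim M^{j+1}$ for some $j$, then $M$ is the identity on $\mathcal R_M$.*

*Proof.* (a) For each $j$, write $M^j=\lambda D^j+(1-\lambda)D'$. For $z\in\mathcal R_M$,
$$\|z\|=\|zM^j\|\le\lambda\|zD^j\|+(1-\lambda)\|z\|.$$
So $\|zD^j\|=\|z\|$ for all $j$, and $D^\omega$ is injective on $\mathcal R_M$.

(b) Write $M^j=\lambda M^{j+1}+(1-\lambda)D'$, and let $z$ be a vertex of the unit ball of $\mathcal R_M$. The identity shows that $zD'\in\mathcal R_M$. Since $zM^j$ is also a vertex, $zM^j=zM^{j+1}$. The vertices $zM^j$ span $\mathcal R_M$. ∎

The *scheduler* is the following deterministic automaton. It is a variant of Colcombet's deterministic factorizations [11], and it uses the merging idea from McNaughton's determinization [12].

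A state consists of a list $(\ell_1,\dots,\ell_j)$ of distinct classes and an index $\iota$. Initially the list is $([I])$ and $\iota=\infty$. On letter $a$, form the list
$$(\ell_1[M_a],\dots,\ell_j[M_a],[I])$$
and delete every entry that equals an earlier one. The new $\iota$ is the least deleted position, or $\infty$ if nothing is deleted.

Number the reachable states $1,\dots,Q$ so that $\iota$ is nonincreasing. A *$q$-loop* is a nonempty word that leads from $q$ to $q$ with all intermediate states below $q$.

**Lemma 4.** *If $q$ has loops, there is an integer $r_q$ such that every nonempty product $M$ of $q$-loop matrices has $r(M)=r_q$ and is the identity on $\mathcal R_M$.*

*Proof.* Let $i$ be the index of $q$. During a $q$-loop, no position below $i$ is deleted. In particular $i<\infty$, since otherwise the list would grow at every step. The last step of the loop deletes position $i$. As the list returns to its starting value, the entries of $q$ satisfy $\ell_j[M]=\ell_j$ for $j<i$.

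Start at $q$ and put a token on the entry $[I]$, which every list contains. The token follows its entry. If the entry is deleted, the token jumps to the first equal entry. Thus the token always marks the class of the word read so far.

The token's position never increases. At the last step of a loop, a position that is at least $i$ strictly decreases. So after $m$ loops the position is below $i$. Hence $AM\sim A$ whenever $A$ is a product of at least $m$ loop matrices.

In particular $M^{m+1}\sim M^m$, and Lemma 3(b) applies. By Lemma 3(a), $r$ is constant on classes. Since $AB$ and $BA$ have the same eigenvalues, any two products $M,F$ satisfy
$$r(M)=r(M^m)=r(M^mF^m)=r(F^mM^m)=r(F^m)=r(F).\qquad∎$$

Let $\mathcal L_q$ be the closure of the set of products in Lemma 4. It is a compact semigroup. By continuity of the characteristic polynomial, each of its elements has the eigenvalue $1$ with multiplicity at least $r_q$.

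Call $q$ *tame* if it has no loops, or if $r(M)=r_q$ for all $M\in\mathcal L_q$. A spectral gap makes every state tame, because the other $d-r_q$ eigenvalues keep modulus at most $1-\eta$ in the limit.

At a tame state, a long product nearly forgets its middle. We write $\mathcal L_q^k$ for the set of products of $k$ elements of $\mathcal L_q$.

**Lemma 5.** *Let $q$ be tame and have loops. Then $A^\omega FB^\omega=A^\omega B^\omega$ for all $A,F,B\in\mathcal L_q$. Moreover, there is $k_q$ such that, for all $j\ge1$,*
$$\|A(I-F)B\|\le2^{1-j}\qquad(A,B\in\mathcal L_q^{jk_q},\ F\in\mathcal L_q).$$

*Proof.* Let $\mathcal J$ consist of the elements of $\mathcal L_q$ of rank $r_q$. This is the least possible rank, so $\mathcal J$ is an ideal. The fixed space of an element of $\mathcal J$ has dimension at least $r_q$, so it equals the range. Thus the elements of $\mathcal J$ are projections.

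For $A,B\in\mathcal J$, both $AFB$ and $AB$ are projections with the null space of $A$ and the range of $B$. Hence
$$AFB=AB\qquad(A,B\in\mathcal J,\ F\in\mathcal L_q).\tag{2}$$
Tameness gives $M^\omega\in\mathcal J$ for every $M\in\mathcal L_q$, which proves the first claim.

The compact sets $\mathcal L_q^k$ decrease with $k$. Let $M$ lie in their intersection. In a long factorization of $M$, two distinct prefixes have nearly equal products. Passing to a limit gives $M=AFB$ with $AF=A$, where $A,F\in\mathcal L_q$ and $B\in\mathcal L_q\cup\{I\}$. Then $A=AF^\omega\in\mathcal J$, so $M\in\mathcal J$.

Let $\mathcal I=\operatorname{span}\{I-F:F\in\mathcal L_q\}$. It is closed under left multiplication by $\mathcal L_q$, because $A(I-F)=(I-AF)-(I-A)$. The same holds on the right.

By (2), the operator $W\mapsto AWB$ on $\mathcal I$ vanishes for $A,B\in\bigcap_k\mathcal L_q^k$. By compactness, there is $k_q$ such that its norm is at most $1/2$ for all $A,B\in\mathcal L_q^{k_q}$. Apply $j$ such operators to $I-F$, whose norm is at most $2$. ∎

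### C. Constructing a finite model

The model keeps a rounded estimate of $z_w$. During a long run of $q$-loops, Lemma 5 shows that a certain projection of $z_w$ is almost constant. The model records this projection once, as an *anchor*, and restores it periodically.

Suppose that all states are tame, and let $0<\delta\le1/4$. By Lemma 5, there is $k=O(\log(1/\delta))$ such that, for every $q$ with loops,
$$\|A(I-F)B\|\le\delta\qquad(A,B\in\mathcal L_q^k,\ F\in\mathcal L_q).\tag{3}$$
For each such $q$, fix $E_q=M^\omega$ for one $M\in\mathcal L_q$. It is idempotent, so $E_q\in\mathcal L_q^k$. Let $\lfloor\cdot\rceil$ denote rounding, with error at most $\delta$, to a fixed lattice scaled by $\delta$.

The model stores the scheduler state and an estimate $\hat z$, initially the rounded class of $b_0$. For each $q$ it also stores a counter $c_q$, initially off, and an anchor $\alpha_q$, initially empty. Each letter $a$ triggers two operations.

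*Move.* Set $\hat z\leftarrow\lfloor\hat zM_a\rceil$ and advance the scheduler, say to $q$.

*Visit to $q$.*

1. Switch off the counters and empty the anchors of all states below $q$.
2. If $c_q$ is off, set it to $0$. Otherwise increase it by one.
3. If step 2 produced $k$, set $\alpha_q\leftarrow\lfloor\hat zE_q\rceil$.
4. If step 2 produced $2k$, set $\hat z\leftarrow\lfloor\hat z(I-E_q)+\alpha_q\rceil$ and $c_q\leftarrow k$.

**Lemma 6.** *Suppose that $\rho:=2(44k)^Q\delta\le1$. Then $\|\hat z-z_w\|\le\rho$ after every operation, where $w$ is the word read so far.*

*Proof.* A *$q$-segment* is a stretch of consecutive operations that visits only states at most $q$ and begins with $c_1,\dots,c_q$ off. Put $\theta_q=(44k)^q\delta$.

We claim that a $q$-segment with word $w$ takes its initial estimate $\hat z$ to within $\theta_q$ of $\hat zM_w$, provided that the estimate has norm at most $2$ before each operation.

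A $0$-segment contains at most one move, so the claim holds for $q=0$. Let $q\ge1$ and $\theta=\theta_{q-1}$. The visits to $q$ cut a $q$-segment into $(q-1)$-segments. If there is no such visit, we are done. Otherwise there is an initial piece, then a sequence of $q$-loops, then a final piece.

Collect the loops into groups of $k$, with matrices $A_1,A_2,\ldots\in\mathcal L_q^k$. Let $\hat z_0$ be the estimate at the first visit to $q$. Let $\hat z_i$ be the estimate after the visit that ends group $i$. Put $E=E_q$ and
$$e_i=\hat z_i-\hat z_0A_1\cdots A_i.$$
All matrices are nonexpansive, so the loops of one group add an error of at most $k\theta$. In particular $e_0=0$ and $\|e_1\|\le k\theta$.

The anchor is $\alpha=\lfloor\hat z_1E\rceil$. For $i\ge2$, apply (3) with $F=A_2\cdots A_i$ to get
$$\|\alpha-\hat z_0A_1\cdots A_iE\|\le\delta+k\theta+2\delta.$$
For $i\ge2$ we also have $\hat z_i=\lfloor(\hat z_{i-1}A_i+\xi_i)(I-E)+\alpha\rceil$, with $\|\xi_i\|\le k\theta$. Since $\|I-E\|\le2$,
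$$e_i=e_{i-1}A_i(I-E)+\zeta_i,\qquad\|\zeta_i\|\le3k\theta+4\delta\le7k\theta.$$
This also holds for $i=1$, with $\zeta_1=e_1$.

Apply this identity twice. By (3), $\|A_{i-1}(I-E)A_i\|\le\delta$, so
$$\|e_i\|\le2\delta\|e_{i-2}\|+21k\theta.$$
Hence $\|e_i\|\le42k\theta$ for all $i$. The initial piece adds at most $\theta$. The leftover loops and the final piece add at most $k\theta$. The total is at most $44k\theta$, which proves the claim.

Every initial part of the run is a $Q$-segment. Including the initial rounding, its error is at most $\theta_Q+\delta\le\rho$. This gives $\|\hat z\|\le2$, so the proviso holds by induction on the operations. ∎

The anchors might seem to raise the exponent of the model's size. They do not, because the current estimate nearly determines them.

**Theorem 1.** *The following are equivalent.*

1. *The human has a spectral gap.*
2. *Every scheduler state is tame.*
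3. *There is $c$ such that $K(\varepsilon)\le\bar N_\infty(\varepsilon)\le K(\varepsilon)\log^c(1/\varepsilon)$ for all small $\varepsilon$.*
4. *$\bar N_\infty(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*Proof.* We showed $1\Rightarrow2$ before Lemma 5. The implication $3\Rightarrow4$ is immediate, and Lemma 2 gives $4\Rightarrow1$. By (1), it remains to derive the upper bound in 3 from 2.

Take $\delta=\varepsilon/\log^{Q+1}(1/\varepsilon)$. Then $\rho\le\varepsilon$ for small $\varepsilon$. For each reachable estimate $\hat z$, choose a word $x$ with $\|\hat z-z_x\|\le\rho$, and predict $\bar\mu(\cdot\mid x,u)$. By Lemma 6, the error after a word $w$ is at most $|z_w-z_x|_{\rm o}\le\rho$.

We now count the reachable states. Fix the current scheduler state $p$ and a nonempty anchor $\alpha_q$, so that $p\le q$.

Suppose first that no nonempty word leads from $p$ to $q$ with all intermediate states below $q$. Then the anchor will be emptied before it can be used. We modify the model to empty it at once, which changes no estimate.

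Otherwise, fix such a word $x$, depending only on $p$ and $q$. Let $w_1$ be the word read when the anchor was set, and let $w=w_1w_2$ be the current word. Then $w_1$ ends with $k$ consecutive $q$-loops, and $w_2x$ is a concatenation of $q$-loops. By (3),
$$\|z_wM_xE_q-z_{w_1}E_q\|\le\delta.$$
Applying Lemma 6 at both times gives
$$\|\alpha_q-\hat zM_xE_q\|\le2\rho+2\delta\le3\varepsilon.$$
So, given $p$ and $\hat z$, each anchor has $O((\varepsilon/\delta)^d)$ possible values.

The estimate lies within $\varepsilon$ of $\{z_w\}$, so it has $K(\varepsilon)\cdot O((\varepsilon/\delta)^d)$ possible values. The scheduler and the counters have $O(k^Q)$ values. The total is
$$K(\varepsilon)\cdot O\big(k^Q(\varepsilon/\delta)^{d(Q+1)}\big),$$
which has the required form. ∎

### D. Deciding the spectral gap

Tameness concerns limits of infinitely many products. We reduce it to a finite test. A *skeleton* of a set $\mathcal P\subseteq\mathcal C$ is a finite subset $\mathcal D\subseteq\mathcal P$ such that every $M\in\mathcal P$ satisfies $D\preceq M$ for some $D\in\mathcal D$. Unions and products of skeletons are skeletons of the corresponding unions and products.

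Let $\mathcal D^{[i,j]}$ denote the set of products of between $i$ and $j$ elements of $\mathcal D$. Let $\mathcal B_q$ be the closure of the set of $q$-loop matrices.

**Lemma 7.** *Let $q$ have loops, and let $\mathcal D$ be a skeleton of $\mathcal B_q$. Then $q$ is tame if and only if $r(F)=r_q$ for all $F\in\mathcal D^{[1,m]}$. In that case, a skeleton of $\mathcal L_q$ is*
$$\mathcal D^{[1,2m]}\cup\big\{AF_1^\omega F_2^\omega B:\ A,B\in\mathcal D^{[0,m]},\ F_1,F_2\in\mathcal D^{[1,m]}\big\}.\tag{4}$$

*Proof.* By compactness, $\mathcal L_q=\mathcal B_q^{[1,2m]}\cup\mathcal B_q^m\mathcal L_q\mathcal B_q^m$. An element $M$ of the second set satisfies
$$M\succeq D_1\cdots D_m\,W\,D'_m\cdots D'_1,$$
with $D_i,D'_i\in\mathcal D$ and $W\in\mathcal L_q$.

Two of the $m+1$ prefixes of $D_1\cdots D_m$ are equivalent, say $A\sim AF_1$. Then $AF_1^j\sim A$ for all $j$. Faces are closed, so $AF_1^\omega\preceq A$. Treating the suffixes in the same way gives
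$$M\succeq AF_1^\omega W'F_2^\omega B,\qquad W'\in\mathcal L_q,\tag{5}$$
with $A,B,F_1,F_2$ as in (4). By Lemma 3(a), $r(M)$ is at most the rank of the right side, so $r(M)\le r(F_1)$.

For any $M\in\mathcal L_q$, the power $M^{2m+1}$ lies in the second set and has the same value of $r$. So the finite test implies tameness. The converse is immediate. If $q$ is tame, Lemma 5 removes $W'$ from (5), which shows that (4) is a skeleton. ∎

The procedure below closes a set under products and limit powers, as the Markov monoid algorithm of [9] does. The approximation of limit powers by short words follows Fijalkow [13].

**Theorem 2.** *It is decidable whether a human has a spectral gap. If there is no gap, then for some $c$,*
$$\bar N_T(\varepsilon_1)\ge T/\log^cT\quad\text{for infinitely many }T.$$

*Proof.* Consider the nonempty words that lead from $p$ to $p'$ with all intermediate states at most $q$. Let $\mathcal P^q_{p,p'}$ be the closure of the set of their matrices. The sets $\mathcal P^0_{p,p'}$ are finite, and $\mathcal B_q=\mathcal P^{q-1}_{q,q}$. Kleene's recursion gives
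$$\mathcal P^q_{p,p'}=\mathcal P^{q-1}_{p,p'}\ \cup\ \mathcal P^{q-1}_{p,q}\,(\mathcal L_q\cup\{I\})\,\mathcal P^{q-1}_{q,p'},\tag{6}$$
where $\mathcal L_q=\emptyset$ if $q$ has no loops.

For $q=1,\dots,Q$, apply the test of Lemma 7, computing $r_q$ from any one loop. If the test fails, stop. Otherwise (4) and (6) supply the skeletons for the next level. By Theorem 1, there is a gap exactly when all tests succeed.

For rational data, every step is effective. Linear algebra gives $\mathcal V$, and linear programming gives the faces of $\mathcal C$. The number $\tau$ for a matrix $M$ is found from the roots of unity among its eigenvalues. Then $M^\omega$ is the rational projection onto the null space of $M^\tau-I$ along its range.

Now let the data be arbitrary, and suppose that the test fails at $q$ with $r(F)>r_q$. We claim that each skeleton element $D$ constructed so far admits words $w_j$, from the family that defines its set, with
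$$|w_j|\le j^{O(1)},\qquad\|M_{w_j}-D\|\le e^{-\Omega(j)}\qquad(j\to\infty).$$
This holds for letters and is preserved by products. It passes from $D$ to $D^\omega$ on replacing $w_j$ by $w_j^{\tau j}$, because the new error is at most
$$\tau j\|M_{w_j}-D\|+\|D^{\tau j}-D^\omega\|.$$

Hence $F$ admits such words $w_j$. They are concatenations of $q$-loops, so $r(M_{w_j})=r_q$.

On a bounded set of $d\times d$ matrices, the eigenvalues of $A$ and $B$ can be matched to within $O(\|A-B\|^{1/d})$ [14, Ch. VIII]. So $M_{w_j}$ has more than $r_q$ eigenvalues within $e^{-\Omega(j)}$ of the unit circle, and only $r_q$ on it. One of them has modulus $1-\eta_j$, with $0<\eta_j\le e^{-\Omega(j)}$. Thus $|w_j|$ is polylogarithmic in $1/\eta_j$. Apply Lemma 2 with $T=\lceil2d+3|w_j|/\eta_j\rceil$. ∎

We can now answer Problem 1.

**Theorem 3.** *A human has finite AHMs of infinite horizon and every accuracy if and only if $\varepsilon_\circ=0$ and there is a spectral gap. This is decidable. When it holds, for some $c$ and all small $\varepsilon$,*
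$$K(\varepsilon)\le N_\infty(\varepsilon)\le K(\varepsilon)\log^c(1/\varepsilon).$$
*For arbitrary $\varepsilon_\circ$, a gap gives an AHM of accuracy $\varepsilon_\circ+\varepsilon$ within the same size bound. Without a gap, the lower bound of Theorem 2 holds for $N_T(\varepsilon_1)$.*

*Proof.* By Lemma 1, AHMs of every accuracy require $\varepsilon_\circ=0$, and in that case $N_T=\bar N_T$. All claims now follow from Lemma 1 and Theorems 1 and 2. ∎

In particular, under a gap, finite AHMs approach twice the best accuracy of any Borel AHM, or do better.

**Remark 2.** Theorems 1 and 2 cover every probabilistic automaton. Take its alphabet as $\mathcal Y$, and let the action indicate whether the state is accepting. Then $\bar\mu$ is the acceptance probability. Approximating it at every precision is equivalent to regular-approximability for all threshold pairs in the sense of [8], by a product over a finite grid of thresholds. So that property is decidable, although [8] shows that it is undecidable for one given pair.

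### E. Models that read the human's actions

Call a model *action-aware* if its update has the form $\hat\psi(\hat S_t,U_t^{\rm ai},U_t^{\rm h},Y_{t+1})$. Remark 1 suggests this change, and the adherence indicators in the example of [1] already use it.

We reduce from the following undecidable problem [7], [15]. Given a rational probabilistic automaton, decide whether some word $w$ has acceptance probability $f(w)>1/2$. Amplifying a ratio by repeating a word is a known device [16]. Here we add a competing weight that grows linearly, which makes the automaton negligible on negative instances.

**Theorem 4.** *For the infinite horizon, no algorithm distinguishes humans with finite action-aware AHMs of every accuracy from humans with no finite action-aware AHM of any accuracy below $1/2$.*

*Proof.* Let the automaton have alphabet $\Gamma$, matrices $R_\sigma$ and initial distribution $\pi$. Take a single output and $\mathcal U=\Gamma\cup\{\#,\downarrow,?\}$. Name three distinct elements of $\mathcal U$ *work*, *quit* and *signal*.

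The human's *live* states are the automaton's states and two further states $s_1,s_2$. In live states the human works. There are also absorbing states $\bot$ and $\top$, in which the human quits and signals, respectively. Let $b_0=\frac12\pi+\frac12s_1$. The transitions are as follows, with all missing mass sent to $\bot$.

| Recommendation | From automaton state $s$ | From $s_1$ | From $s_2$ |
|---|---|---|---|
| $\sigma\in\Gamma$ | $\frac12R_\sigma(s,\cdot)$ | $\frac12s_1+\frac12s_2$ | $\frac12s_2$ |
| $\#$ | $\frac12\pi$ if $s$ accepts | $\frac14s_1+\frac14s_2$ | $\frac14s_2$ |
| $\downarrow$ | $\frac14s$ | $\frac12s_1+\frac12s_2$ | $\frac12s_2$ |
| $?$ | $\top$ | $\bot$ | $\bot$ |

Suppose that the human works at time $t$. Then $?$ was not recommended earlier. By induction on $t$, the conditional probabilities that $S_t$ is an automaton state, $s_1$ or $s_2$ are in the ratio
$$L:1:t,\qquad L=2^{-j}\prod_i\big(2f(w_i)\big).$$
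Here $j$ counts the earlier recommendations $\downarrow$. The $w_i\in\Gamma^*$ are the blocks completed by $\#$, with $\downarrow$ erased.

Suppose first that $f\le1/2$ everywhere. Then $L\le1$, so $S_t=s_2$ with conditional probability at least $t/(t+2)$. Consider the finite model that stores the whole history up to time $\lceil2/\varepsilon\rceil$ and predicts exactly until then. Afterwards it stores only the last recommendation and the last action. After *quit* or *signal*, it predicts the same action again, which is exact. After *work* at time $t$, it predicts as if $S_t=s_2$. The error is at most $2/(t+2)\le\varepsilon$.

Suppose instead that $f(w)>1/2$. Recommend $(w\#)^i\downarrow^j?$, and consider the feasible history in which the human always works. The next action is *signal* with probability
$$\frac{L}{L+1+i(|w|+1)+j},\qquad L=2^{-j}\big(2f(w)\big)^i.$$
Along these histories, a finite model has the same state after $(w\#)^i$ for infinitely many $i$. Fix one such $i$, and choose $j$ so that the probability is arbitrarily close to $0$. For this $j$, another such $i$ makes it arbitrarily close to $1$. The model gives the same prediction in both cases, so its accuracy is at least $1/2$. ∎

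## IV. Numerical Example

We consider a variant of the machine operator in [1], for which the spectra can be computed exactly. The operator is fresh (1), settled (2) or resentful (3), and starts fresh. The recommendations are produce ($\mathsf p$), inspect ($\mathsf i$) and repair ($\mathsf r$).

The operator follows all advice, except that a resentful operator produces when asked to repair. A repair request resets the state to fresh. The other transitions ignore the output and are
$$P_{\mathsf p}=\begin{pmatrix}\frac12&\frac12&0\\0&1&0\\0&0&1\end{pmatrix},\qquad P_{\mathsf i}=\begin{pmatrix}0&0&1\\1&0&0\\\kappa&0&1-\kappa\end{pmatrix}.$$
Thus a premature inspection causes resentment, and each later inspection clears it with probability $\kappa$.

The only informative action is followed by a reset, so $\varepsilon_\circ=0$. All three directions are reachable and observable, so $M_w=P_w$. No finite window predicts this operator: after $\mathsf p^{j+1}$ a repair request is surely followed, whereas after $\mathsf i\mathsf p^j$ it is surely refused.

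The block $\mathsf p^j\mathsf i$ acts on beliefs $(x,0,1-x)$ by
$$x\mapsto\kappa+\lambda_jx,\qquad\lambda_j=1-2^{-j}-\kappa.$$
A word containing $\mathsf r$ has eigenvalues $1,0,0$. The word $\mathsf p^j$ has eigenvalues $1,1,2^{-j}$. Every other word is a cyclic shift of a product of blocks, and has eigenvalues $1,0,\prod\lambda_j$. Hence there is a spectral gap exactly when $\kappa>0$.

**Case $\kappa=1/2$.** The closure of the reachable values of $x$ is invariant under $x\mapsto(1\pm x)/2$, so it is $[0,1]$. The reachable beliefs are therefore dense in the segments
$$\big(2^{-j}x,\ (1-2^{-j})x,\ 1-x\big),\qquad x\in[0,1],\ j\ge0.$$
This gives $K(\varepsilon)=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$. By Theorem 3, the smallest AHM of infinite horizon has $\varepsilon^{-1}$ states, up to logarithmic factors.

**Case $\kappa=0$.** Lemma 2, applied to $\mathsf p^j\mathsf i$, gives $N_T(\varepsilon_1)=\Omega(T/\log T)$. Conversely, a model can store $x$ to precision of order $\varepsilon_1/T$ and count the current run of $\mathsf p$ up to $O(\log T)$. This gives $N_T(\varepsilon_1)=O(T\log T)$. So the exponent of $T$ in Theorem 2 cannot be improved.

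The example also shows that no condition on the zero pattern of the matrices can replace the gap. Keep $\kappa=0$, and add a fresh coin to the internal state, so that a repair request is followed with probability $\phi_s\in(0,1)$ in mood $s$. If all $\phi_s$ are equal, a one-state AHM is exact. If $\phi_1=\phi_2\ne\phi_3$, the matrices $M_w$ are as above and there is no gap. The zero patterns in the two cases are the same.

## V. Concluding Remarks

We determined which humans have finite AHMs of every accuracy. The criterion is decidable, and when it holds a recursive model is almost as small as a static cover of the reachable beliefs. The condition $\varepsilon_\circ=0$ is restrictive, but it is forced by the update rule of [1]. Letting the update read the human's actions removes that restriction and makes the question undecidable.

Our constants depend on the size of the scheduler, which can be very large, and the decision procedure is not claimed to be efficient. Its complexity remains open, as does the least possible power of the logarithm in Theorem 1.
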